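\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\title{On the Reduction to Hamiltonian Hessenberg Form\\ by Radicals and one Symmetric Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Krylov spaces of a skew-Hamiltonian matrix are isotropic, which makes such a matrix easy to condense by an orthogonal symplectic similarity. For a Hamiltonian matrix $H\in\R^{2n\times 2n}$ the corresponding task, the reduction to Hamiltonian Hessenberg form, is the classical obstacle to a Hamiltonian QR algorithm. It is shown that, in exact real arithmetic, every $H$ without eigenvalues on the imaginary axis can be reduced with $O(n^3\log^2 n)$ elementary operations, at most $6n$ real radicals and the exact eigenvalues of one symmetric tridiagonal matrix of order less than $n$. For $n\ge5$ no bounded number of such steps yields the Hamiltonian Schur form. Conversely, $n-1$ radicals are proven to be necessary, even if any bounded number of Householder reflections, Givens rotations and symmetric eigendecompositions is free of charge. For linear-quadratic control problems with at least two inputs, two outputs and six states, these free operations alone succeed only on a set of measure zero. No claim of numerical stability is made.
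\end{abstract}

\section{Introduction}

This work concerns three related notions: Lagrangian subspaces, Krylov spaces of Hamiltonian matrices and the Hamiltonian Hessenberg form. We begin by recalling them. Let
\[
J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}\in\R^{2n\times2n},\qquad [x,y]:=x^TJy .
\]
A subspace on which $[\cdot,\cdot]$ vanishes is isotropic, and it is Lagrangian if in addition its dimension is $n$. A matrix $H$ is Hamiltonian if $[Hx,y]=-[x,Hy]$ for all $x,y$, and skew-Hamiltonian if $[Hx,y]=[x,Hy]$. In particular, the square of a Hamiltonian matrix is skew-Hamiltonian.

Write $\cK_j(H,x)=\operatorname{span}\{x,Hx,\ldots,H^{j-1}x\}$ for the Krylov spaces of $H$. In the skew-Hamiltonian case they have the following property, see \cite[Prop.\,3.3]{MW}.

\begin{proposition}\label{prop:iso}
All Krylov spaces of a skew-Hamiltonian matrix are isotropic.
\end{proposition}

This is the reason behind Van Loan's reduction of skew-Hamiltonian matrices by finitely many reflections and rotations \cite{VL}. Saltenberger and Senn \cite{SS} proved that every Lagrangian subspace is a Krylov space of this kind and described all skew-Hamiltonian matrices generating it.

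For a Hamiltonian matrix, Krylov-Lagrangian subspaces are much harder to find. They belong to the \emph{Hamiltonian Hessenberg form}
\begin{equation}\label{equ:hess}
U^THU=\begin{bmatrix}F&G\\ \omega\, e_ne_n^T&-F^T\end{bmatrix},
\end{equation}
where $U$ is orthogonal and symplectic, $F$ is upper Hessenberg and $\omega\in\R$. If $F$ is unreduced, the first $n$ columns of $U$ span the Lagrangian subspace $\cK_n(H,Ue_1)$. The form \eqref{equ:hess} is the starting point of Byers' QR algorithm \cite{Byers} for the Hamiltonian Schur form of Paige and Van Loan \cite{PVL}, in which $\omega=0$ and $F$ is quasi-triangular.

Byers obtained \eqref{equ:hess} when an off-diagonal block of $H$ has rank one, as for control systems with a single input or output. Ammar and Mehrmann \cite{AM} explained why the general case is difficult: the vector $x=Ue_1$ has to solve the $n-1$ quadratic equations
\begin{equation}\label{equ:AM}
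[x,H^{2k+1}x]=0,\qquad k=0,\ldots,n-2 .
\end{equation}
Later work on the Hamiltonian eigenvalue problem, known as Van Loan's curse, either avoids \eqref{equ:hess} \cite{BMX,CLM,MSW} or treats special classes of matrices \cite{FIMV}. To our knowledge, no general reduction was known that does not solve a nonsymmetric eigenvalue problem first. Nor was there a proof that reflections and rotations cannot reduce all matrices without imaginary eigenvalues. To address both questions we have to say which operations are allowed.

\begin{definition}\label{def:scheme}
A \emph{scheme} is a finite computation tree that acts on real inputs of a fixed size by exact steps of the following types:
\begin{itemize}
\item[(E)] an \emph{elementary step}: an arithmetic operation (real constants are allowed), a branching on a sign, or the evaluation of $\sqrt{x^2+y^2}$;
\item[(R)] a \emph{radical}: the positive $k$-th root of a positive number, for some $k\ge2$;
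\item[(S)] a \emph{symmetric eigenvalue step}: the ordered eigenvalues of a real symmetric matrix.
\end{itemize}
It has at most $q$ radicals if no path of the tree contains more than $q$ steps of type \textnormal{(R)}.
\end{definition}

Euclidean norms are elementary and are not counted as radicals. Hence Gaussian elimination, Householder and Givens eliminations, the Arnoldi process and the finite reductions in \cite{VL,Byers,BMX} need only steps of type (E). Together with (S) one obtains symmetric eigendecompositions and singular value decompositions. The length of a scheme may depend on $n$, but is bounded independently of the entries of the input.

Our aim is to determine what a scheme needs in order to reach \eqref{equ:hess}. The results fall into three parts.

\begin{itemize}
\item[(a)] Section \ref{sec:construction} gives a scheme that reduces every Hamiltonian matrix without eigenvalues on the imaginary axis. It takes $O(n^3\log^2n)$ elementary steps, at most $6n$ radicals and one step of type (S) (Theorem \ref{thm:main}). For $n\ge 5$ no scheme computes the Hamiltonian Schur form of all these matrices (Proposition \ref{prop:schur}), so the Hessenberg form is strictly easier.
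\item[(b)] Section \ref{sec:lower} shows that every scheme for this task has at least $n-1$ radicals, regardless of how many steps (E) and (S) it takes (Theorem \ref{thm:lower}). The number of radicals in (a) is therefore optimal up to a constant factor.
\item[(c)] Section \ref{sec:applications} treats linear-quadratic control problems with at least $r$ inputs and $r$ outputs. For $n\ge4r-2$, a scheme without radicals can push the rank of the lower left block below $r$ only on a set of measure zero (Theorem \ref{thm:lq}). Some condition on $n$ is needed, since for stabilizable systems elementary steps always bring this rank down to $\lfloor n/2\rfloor$ (Theorem \ref{thm:half}).
\end{itemize}

\subsection{Notation and preliminary results}

We write $\imath$ for the imaginary unit and $\cU^{[\bot]}$ for the orthogonal space of $\cU$ with respect to $[\cdot,\cdot]$. If $H$ is Hamiltonian, the form $[x,Hy]$ is symmetric. Its rank on a Lagrangian subspace $\cL$ is called the \emph{residual rank} $\rho(\cL)$. Since $\cL^{[\bot]}=\cL$, we have
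\[
\rho(\cL)=\dim(\cL+H\cL)-n .
\]
For a graph subspace this is the rank of the residual of the algebraic Riccati equation associated with $H$. The following facts are standard. Parts (b) and (c) hold over any field of characteristic zero.

\begin{proposition}\label{prop:basic}
Let $H$ be Hamiltonian of order $2n$.
\begin{itemize}
\item[(a)] The first $n$ columns of $U$ in \eqref{equ:hess} span a Lagrangian subspace with $\rho(\cL)\le1$. From a basis of any such subspace, \eqref{equ:hess} is obtained in $O(n^3)$ elementary steps.
\item[(b)] If $\rho(\cL)\le1$, then $\cK_n(H,x)\subset\cL$ for some $x\ne0$. This vector satisfies \eqref{equ:AM}.
\item[(c)] Let $\cW$ be invariant and isotropic, so that $H$ induces a Hamiltonian operator on $\cW^{[\bot]}/\cW$. The preimage of a Lagrangian subspace of this quotient is Lagrangian and has the same residual rank. Conversely, if $\cL$ is Lagrangian, the image of $\cL\cap\cW^{[\bot]}$ in the quotient is Lagrangian and has residual rank at most $\rho(\cL)$.
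\end{itemize}
\end{proposition}

\begin{proof}
(a) If the columns of $X$ are an orthonormal basis of $\cL$, then $U=[\,X\;\;J^TX\,]$ is orthogonal and symplectic, and the lower left block of $U^THU$ is $X^TJHX$. Every orthogonal symplectic matrix has this form. If the block has rank at most one, a reflection applied to $X$ turns it into $\omega e_ne_n^T$. Reflections fixing $e_n$ then make $X^THX$ upper Hessenberg, row by row from the bottom.

(b) The map $\cL\to(\cL+H\cL)/\cL$ induced by $H$ has rank at most one. So each of the successive conditions $Hx\in\cL,\ldots,H^{n-1}x\in\cL$ on $x\in\cL$ lowers the dimension by at most one.

(c) That both subspaces are Lagrangian follows by counting dimensions. The claims on ranks hold because $[x,Hw]=0$ for $x\in\cW^{[\bot]}$ and $w\in\cW$.
\end{proof}

Passing to the quotient in (c) is called \emph{deflating} $\cW$.

\section{Construction of the Hamiltonian Hessenberg form}\label{sec:construction}

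The reduction will come down to one equation $y_0^2-\mu y_1^2=b$ in an algebra of polynomials. We solve this equation first.

Let $p_1,\ldots,p_s$ be monic squarefree real polynomials without zeros in $(-\infty,0]$. They need not be distinct. Put
\begin{equation}\label{equ:E}
E=\prod_{j=1}^s\R[\mu]/(p_j),\qquad d=\dim E .
\end{equation}
There are $d$ algebra homomorphisms $z:E\to\C$, one for each zero of each $p_j$. We write $u(z)$ for the image of $u$ and call these numbers the \emph{values} of $u$. They determine $u$. Set
\[
\Tr u=\sum_z u(z),\qquad \|u\|=\max_z|u(z)| .
\]
For an invertible $c\in E$ we use the same notation in $E[\sqrt c\,]=E\oplus\sqrt c\,E$, whose elements have $m:=2d$ values. The elements of $\sqrt c\,E$ are called \emph{odd}. The norm $N(y_0+\sqrt c\,y_1)=y_0^2-cy_1^2\in E$ is multiplicative.

Elements are stored in the monomial basis. A product then costs $O(m\log m)$ elementary steps by fast polynomial arithmetic. We also use that a Hankel system of order at most $m$ can be solved, or recognized as singular, in $O(m\log^2m)$ steps \cite{BGY}.

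The values of $u\in E[\sqrt c\,]$ are not available to a scheme, but their size is. Indeed,
\begin{equation}\label{equ:nu}
\nu(u):=\max_{1\le j\le m}|\Tr u^j|^{1/j}\qquad\text{satisfies}\qquad \tfrac12\|u\|\le\nu(u)\le m\|u\| .
\end{equation}
The upper bound is clear. If $\nu(u)\le1$, Newton's identities show by induction that all coefficients of $\prod_z(\lambda-u(z))$ have modulus at most one. Then $\|u\|\le2$, and the lower bound follows by homogeneity. A maximizing index $j$ is found by comparing powers, so $\nu(u)$ costs one radical.

\subsection{Odd elements with separated values}

The zeros of the $p_j$ may be arbitrarily clustered and arbitrarily scaled. The next lemma removes this dependence on the data.

\begin{lemma}\label{lem:sep}
There are numbers $M_d$ with $\log\log M_d=O(m\log m)$ and a scheme with the following property. Given $E$ as in \eqref{equ:E} and an invertible $c\in E$, it finds an odd $x\in E[\sqrt c\,]$ with $\|x\|\le1$ whose $m$ values have mutual distances at least $1/M_d$. It uses $O(m^3\log^2m)$ elementary steps, fewer than $m$ radicals and no step of type \textnormal{(S)}.
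\end{lemma}

\begin{proof}
Suppose that $x$ is odd, that $\|x\|\le1$, and that $x$ has $k<m$ values $a_1,\ldots,a_k$ with mutual distances at least $\delta\in(0,1]$. The scheme knows $x$, $k$ and $\delta$, but not the $a_l$. At the start $x=0$ and $k=\delta=1$. Put $\Theta=(m/\delta)^{\kappa m}$, where $\kappa$ is a sufficiently large absolute integer constant. We show how to pass from $(k,\delta)$ to $(k+1,\Theta^{-3})$.

Assign each homomorphism $z$ to a point $a_l$ nearest to $x(z)$. This gives $k$ clusters, of sizes $s_l\ge1$. Let
\[
\varrho=\max_z\min_l|x(z)-a_l|,\qquad \pi_0(\lambda)=\prod_{l=1}^k(\lambda-a_l),
\]
and let $\ell_1,\ldots,\ell_k$ be the Lagrange polynomials of the nodes $a_l$. The moduli of the coefficients of $\ell_l$ sum to at most $(2/\delta)^{k-1}$. Consider the linear system
\begin{equation}\label{equ:orth}
\Tr\big(x^i\pi(x)\big)=0,\qquad i=0,\ldots,k-1,
\end{equation}
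for a monic polynomial $\pi$ of degree $k$. Its matrix is the Hankel matrix $T=(\Tr x^{i+j})_{0\le i,j<k}$. The scheme tests whether
\begin{equation}\label{equ:test}
T\text{ is nonsingular and }\nu(\pi(x))\le\Theta^{-2}.
\end{equation}
This test needs no radical.

\emph{Case 1: the test fails.} Each entry of $T$ differs by at most $2m^2\varrho$ from that of $V^T\diag(s_l)V$, where $V$ is the Vandermonde matrix of the $a_l$. The entries of $V^{-1}$ are the coefficients of the $\ell_l$. So if $\varrho\le\Theta^{-1}$, then $T$ is nonsingular and $\|T^{-1}\|_2\le2k(2/\delta)^{2k}$. Moreover $|\pi_0(x(z))|\le2^k\varrho$ for all $z$, so $\pi_0$ satisfies \eqref{equ:orth} up to errors of size $m2^k\varrho$. Applying $T^{-1}$ to these errors bounds the coefficients of $\pi-\pi_0$ and gives $\nu(\pi(x))\le\Theta\varrho$. Hence \eqref{equ:test} can fail only if $\varrho>\Theta^{-3}$. In this case $x$ already has $k+1$ values at mutual distances at least $\Theta^{-3}$, and we keep it.

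\emph{Case 2: the test succeeds.} Then $\|\pi(x)\|\le2\Theta^{-2}$ by \eqref{equ:nu}. We have $\pi_0=\pi-\sum_l\pi(a_l)\ell_l$, and at most one $a_l$ is closer than $\delta/2$ to a given point. Therefore
\[
(\delta/2)^{k-1}\min_l|x(z)-a_l|\le|\pi_0(x(z))|\le2\Theta^{-2}\big(1+k(2/\delta)^{k-1}\big)
\]
for all $z$, which shows $\varrho\le\Theta^{-1}$.

As $T$ is nonsingular, there is a projector $P$ onto $\operatorname{span}\{1,x,\ldots,x^{k-1}\}$ that is orthogonal for the form $\Tr(uu')$. It commutes with $\sqrt c\mapsto-\sqrt c$. On the odd elements it has rank, and thus trace, $\lfloor k/2\rfloor<d$. So for some odd basis element $w$ the corresponding diagonal entry of $P$ is not $1$. Then $u=w-Pw$ is odd and nonzero, and $\Tr(x^iu)=0$ for $i<k$. With one radical we scale $u$ to $\nu(u)=1$, so that $1/m\le\|u\|\le2$.

For each $l$ we have $\sum_z\ell_l(x(z))u(z)=0$, and $\ell_l(x(z))$ is within $k(2/\delta)^k\varrho$ of the indicator function of the $l$-th cluster. Hence the mean of $u$ over each cluster has modulus at most $1/(2m)$. Since $\|u\|\ge1/m$, some cluster contains points $z,z'$ with $|u(z)-u(z')|\ge1/(2m)$. Replace $x$ by
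\[
x'=\tfrac12\big(x+\tfrac{\delta}{8}u\big).
\]
This element is odd and $\|x'\|\le1$. Its values on different clusters are at least $\delta/4-\varrho$ apart, and its values at $z$ and $z'$ are at least $\delta/(32m)-\varrho$ apart. Both numbers exceed $\Theta^{-3}$, as required.

Each of the $m-1$ rounds multiplies $\log(m/\delta)$ by $O(m)$, which gives the bound on $M_d$. A round needs $O(m)$ products and traces for the powers of $x$, $\pi(x)$ and $u$. The numbers $\Tr(x^iw)$ for all $i<k$ and all odd basis elements $w$ come from at most $k$ products with the matrix of the trace form on $\sqrt c\,E$, which is block diagonal with Hankel blocks. Each diagonal entry of $P$ then takes one solve with $T$ and one inner product. So a round costs $O(m^2\log^2m)$ elementary steps.
\end{proof}

\subsection{Solution of the norm equation}

If $\tau$ is odd and $r>0$ is real, then $r-\tau^2=N(\sqrt r+\tau)$. Products of such linear factors are therefore explicit norms. This is a standard device for splitting quaternion algebras, see \cite{Becher} and \cite[Lem.\,2.4]{BBL}. We use Lemma \ref{lem:sep} to change a given element, by a known norm, into a polynomial in $\tau^2$ whose zeros are all real and positive. Having simple positive zeros is an open condition, so an approximate solution of the norm equation leads to an exact one.

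The approximation relies on the following result of Renegar \cite{Renegar}. If a monic polynomial of degree $m$ has all its zeros in the unit disc, they can all be approximated within $\eta$ by $O(m^3\log m+m^2\log m\,\log\log(1/\eta))$ arithmetic operations and comparisons.

\begin{lemma}\label{lem:norm}
Given $E$ as in \eqref{equ:E} and an invertible $b\in E$, a scheme finds $y_0,y_1\in E$ with
\begin{equation}\label{equ:norm}
y_0^2-\mu y_1^2=b .
\end{equation}
It uses $O(m^3\log^2m)$ elementary steps, at most $6d$ radicals and at most one step of type \textnormal{(S)}, for a tridiagonal matrix of order $d-1$.
\end{lemma}

\begin{proof}
Below, $M$ denotes a bound that depends only on $d$ and satisfies $\log\log M=O(m\log m)$. It is enlarged a fixed number of times. Raising $M$ to a power polynomial in $d$ preserves this property.

Apply Lemma \ref{lem:sep} with $c=\mu$ and halve the result. This gives an odd element $\tau=\sqrt\mu\,g$ with $g\in E$. Put $t=\tau^2=\mu g^2\in E$. A second application, with $c=b$, gives an element $\sqrt b\,h$ with $h\in E$, and we put $b'=bh^2$. The values of an odd element come in pairs of opposite sign, so
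\begin{equation}\label{equ:moderate}
M^{-1}\le|t(z)|\le\tfrac14,\qquad |t(z)-t(z')|\ge M^{-1}\ \ (z\ne z'),\qquad M^{-1}\le|b'(z)|\le1 .
\end{equation}
By Lagrange interpolation, $1,t,\ldots,t^{d-1}$ is a basis of $E$, and the coordinates of any $u\in E$ in this basis are at most $M\|u\|$ in modulus.

\emph{An approximate square root of $t$.} If $z$ is real, then $t(z)=\mu(z)g(z)^2>0$. Otherwise $t(z)\ne t(\bar z)=\overline{t(z)}$. In both cases $t(z)$ has a square root $\zeta_z$ with positive real part. Since $\zeta_z$ and $-\overline{\zeta_z}$ are distinct values of $\tau$, we even have $\operatorname{Re}\zeta_z\ge1/M$.

Approximate the zeros $\pm\zeta_z$ of the characteristic polynomial of $\tau$ within a tolerance $\eta\ll1/M$, and keep the $d$ approximations $\tilde\zeta$ in the right half plane. Form the polynomial of degree less than $d$ that maps each $\tilde\zeta^2$ to $\tilde\zeta$. By \eqref{equ:moderate}, its coefficients are within $M\eta$ of those of the polynomial that maps each $t(z)$ to $\zeta_z$, and the latter are real. Dropping imaginary parts and evaluating at $t$, we obtain $\sigma\in E$ with $\|1-\sigma^2/t\|\le M\eta$.

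\emph{A polynomial with positive zeros.} Define
\[
f_0(\lambda)=\prod_{j=1}^{d-1}(j-\lambda),\qquad w=\frac{f_0(t)}{b'},\qquad y=\frac{w+1}{2}+\tau\,\frac{(w-1)\sigma}{2t}\in E[\sqrt\mu\,].
\]
Then $\|w\|\le M$ and
\[
N(y)=w+\frac{(w-1)^2}{4}\Big(1-\frac{\sigma^2}{t}\Big).
\]
Compute the real polynomial $f$ of degree less than $d$ with $f(t)=b'N(y)$. This identity is exact, and the coefficients of $f-f_0$ are at most $M\eta$ in modulus. At the points $\frac12,\frac32,\ldots,d-\frac12$ the polynomial $f_0$ alternates in sign and has modulus at least $\frac14$. We fix $\eta$, depending only on $d$ and with $\log\log(1/\eta)=O(m\log m)$, so that $f$ has the same signs there. Then
\[
f(\lambda)=r_0\prod_{j=1}^{d-1}(r_j-\lambda),\qquad r_0>0,\qquad j-\tfrac12<r_j<j+\tfrac12\quad(j\ge1).
\]
As $\|t\|\le\frac14$, the element $f(t)$ is invertible, and hence so is $y$.

\emph{The exact solution.} The zeros of $f$ and $f'$ strictly interlace. Euclid's algorithm for this pair therefore yields a recurrence $\phi_{k+1}=(\lambda-\alpha_k)\phi_k-\beta_k\phi_{k-1}$ of monic polynomials with all $\beta_k>0$. The symmetric tridiagonal matrix with diagonal entries $\alpha_k$ and off-diagonal entries $\sqrt{\beta_k}$ has the eigenvalues $r_1,\ldots,r_{d-1}$, cf.\ \cite{Schmeisser}. One step of type (S) supplies them. Finally put
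\[
y_0+\sqrt\mu\,y_1:=\frac{\sqrt{r_0}}{hy}\prod_{j=1}^{d-1}\big(\sqrt{r_j}+\tau\big).
\]
Its norm is $f(t)/(h^2N(y))=b'/h^2=b$.

We used fewer than $4d$ radicals in Lemma \ref{lem:sep} and at most $2d$ square roots afterwards. Renegar's algorithm takes $O(m^3\log^2m)$ steps for our $\eta$. The remaining work is a fixed number of linear algebra tasks of cost $O(m^3)$.
\end{proof}

\subsection{The reduction}

We can now prove the main result. The matrix may have multiple eigenvalues and any Jordan structure.

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a scheme that computes a Hamiltonian Hessenberg form \eqref{equ:hess}, including $U$, for every Hamiltonian matrix $H\in\R^{2n\times2n}$ without eigenvalues on the imaginary axis. It uses $O(n^3\log^2n)$ elementary steps, at most $6n$ radicals and at most one step of type \textnormal{(S)}, for a tridiagonal matrix of order less than $n$.
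\end{theorem}

\begin{proof}
By Proposition \ref{prop:basic} it suffices to find a Lagrangian subspace of residual rank at most one, and we may deflate invariant isotropic subspaces on the way. Orthogonality always refers to $[\cdot,\cdot]$.

\emph{Splitting into cyclic blocks.} Take $v\ne0$ and let $\cU$ be the smallest invariant subspace containing it. Deflate $\cW=\cU\cap\cU^{[\bot]}$. The quotient is the orthogonal sum of the cyclic space $\cU/\cW$ and the space $\cU^{[\bot]}/\cW$. Continue with the second summand. In the end we have an orthogonal sum of nondegenerate cyclic blocks.

On a block $\cU$ with generator $v$, the characteristic polynomial is even, say $p(\lambda^2)$. Write $p=p_*q^2$ with $p_*$ squarefree. The subspace $(p_*q)(H^2)\,\cU$ is invariant and isotropic, and its orthogonal space in $\cU$ is $q(H^2)\,\cU$. After deflation the block is generated by $q(H^2)v$ and has the polynomial $p_*$ in place of $p$.

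A factorization of a squarefree $p$ splits its block into two orthogonal cyclic blocks. Taking greatest common divisors, we thus arrive at blocks with generators $v_j$ and characteristic polynomials $p_j(\lambda^2)$, where the $p_j$ are squarefree and any two are equal or coprime. By assumption no $p_j$ has a zero in $(-\infty,0]$. If no block is left, we are done. Otherwise let $E$ be the algebra \eqref{equ:E}, so $d\le n$.

\emph{Prescribing weights.} There is a unique $b_j\in\R[\mu]/(p_j)$, the \emph{weight} of $v_j$, such that for all polynomials $h$
\begin{equation}\label{equ:weight}
[v_j,Hh(H^2)v_j]=\Tr(b_jh),\qquad [v_j,h(H^2)v_j]=0 .
\end{equation}
The second identity is Proposition \ref{prop:iso} for $H^2$. If $b_jh=0$, then $h(H^2)v_j$ is orthogonal to the whole block and so vanishes. Hence $b_j$ is invertible. Replacing $v_j$ by
\[
\big(y_0(H^2)+Hy_1(H^2)\big)v_j
\]
multiplies its weight by $y_0^2-\mu y_1^2$. If this factor is invertible, the new vector is again a generator. A single application of Lemma \ref{lem:norm} therefore lets us prescribe arbitrary invertible weights on all blocks at once.

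Group blocks with equal polynomials into pairs as long as possible. Give the generators $v_i,v_j$ of a pair the weights $1$ and $-1$. By \eqref{equ:weight}, the vector $v_i+v_j$ then generates an invariant Lagrangian subspace of the sum of the two blocks. We deflate it.

The polynomials of the unpaired blocks are pairwise coprime. Let $p$ be their product and $l$ its degree. Give each of these blocks the weight $1/p'(\mu)$, and let $x$ be the sum of their generators. Then $x$ is cyclic for the remaining space, which has dimension $2l$, and
\[
[x,H^{2k+1}x]=\sum_{p(\zeta)=0}\frac{\zeta^k}{p'(\zeta)}=0,\qquad k=0,\ldots,l-2 .
\]
Together with Proposition \ref{prop:iso} this gives $[H^ix,H^jx]=0$ for $i,j<l$. So $\cK_l(H,x)$ is Lagrangian in the remaining space. Being a Krylov space, it has residual rank at most one.

\emph{Cost.} Splitting off a cyclic subspace of dimension $k$ takes $O(kn^2)$ elementary steps with the Arnoldi process and $O(k)$ reflections, and it lowers the dimension by at least $k$. After that, vectors in a block are represented by polynomials. There are at most $n$ further splittings, each found by a sweep of pairwise greatest common divisors of total cost $O(n^2)$. Computing the weights and converting the final $n$ basis vectors to $\R^{2n}$ costs $O(n^3)$. Hence all work outside Lemma \ref{lem:norm} takes $O(n^3)$ elementary steps.
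\end{proof}

If the eigenvalues are simple and the first vector $v$ is cyclic, nothing is deflated. This gives the following statement on Krylov-Lagrangian subspaces.

\begin{corollary}
Let $H\in\R^{2n\times2n}$ be Hamiltonian with simple eigenvalues, none on the imaginary axis, and let a cyclic vector of $H$ be given. Within the bounds of Theorem \ref{thm:main}, a scheme finds $x$ such that $\cK_n(H,x)$ is Lagrangian.
\end{corollary}

Theorem \ref{thm:main} would say little if schemes were strong enough to solve the Hamiltonian eigenvalue problem itself. A variant of the classical argument on real radicals \cite{Isaacs} shows that they are not.

\begin{proposition}\label{prop:schur}
For $n\ge5$, no scheme computes an invariant Lagrangian subspace for every Hamiltonian matrix $H\in\R^{2n\times2n}$ without eigenvalues on the imaginary axis. In particular, none computes the Hamiltonian Schur form.
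\end{proposition}

\begin{proof}
Fix a scheme. Choose a monic real polynomial $p$ of degree $n$ with two nonreal and $n-2$ positive zeros, whose coefficients are algebraically independent over the field generated by the constants of the scheme. Let $K_0\subset\R$ be generated by these constants and coefficients. The companion matrix of $p$ is a product $GQ$ of symmetric matrices over $K_0$. So $H=\left[\begin{smallmatrix}0&G\\Q&0\end{smallmatrix}\right]$ is an admissible input with characteristic polynomial $p(\lambda^2)$.

The Galois group of $p(\lambda^2)$ over $K_0$ consists of all signed permutations of $n$ letters, and complex conjugation acts as a transposition. Let $\mathcal D$ be the subgroup with an even number of sign changes. It is generated by the $\mathcal D$-conjugates of this transposition. We claim that the Galois group $\mathcal G$ over the real field generated during the computation always contains $\mathcal D$.

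Adjoining a real square root, or all eigenvalues of a symmetric matrix, is a normal extension inside $\R$. It replaces $\mathcal G$ by a normal subgroup that contains complex conjugation, and hence $\mathcal D$. It remains to consider a real root of odd prime order $k$. If adjoining it changed $\mathcal G$, this extension of degree $k$ would lie in the splitting field. Then $\mathcal G$ would have a solvable quotient of order divisible by $k$. This is impossible, because the perfect group $A_n\subset\mathcal D$ has index a power of two in $\mathcal G$.

As $\mathcal D$ is transitive on the $2n$ eigenvalues, $p(\lambda^2)$ stays irreducible. So $H$ has no proper nonzero invariant subspace over a field containing the output.
\end{proof}

\section{Lower bounds for the number of radicals}\label{sec:lower}

We now show that the radicals in Theorem \ref{thm:main} cannot be avoided. The idea is to run a scheme on power series. Steps of type (E) and (S) create no new exponents, whereas a radical adds at most one generator to the group of exponents.

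\subsection{Schemes with power series as input}

Let $\Gamma$ be an ordered abelian group and $\Q\Gamma$ its divisible hull. The Hahn field $\R((\Gamma))$ consists of the formal series $\sum_\gamma c_\gamma\eps^\gamma$ with real coefficients and well-ordered support in $\Gamma$. The least exponent of $x\ne0$ is denoted by $\val x$, and $x$ is positive if its leading coefficient is. The field $\R((\Q\Gamma))$ is real closed \cite{EP}. By Tarski's principle \cite{BCR}, a scheme can be run over this field, and first-order statements about its correctness remain true there.

The first part of the next lemma is a version of Rellich's theorem \cite{Rellich}.

\begin{lemma}\label{lem:rellich}
The field $\R((\Gamma))$ is closed under steps of type \textnormal{(E)} and \textnormal{(S)}. The positive $k$-th root of a positive $x\in\R((\Gamma))$ lies in $\R((\Gamma+\Z\frac{\val x}{k}))$.
\end{lemma}

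\begin{proof}
Let $\lambda=\sum c_\gamma\eps^\gamma\in\R((\Q\Gamma))$ be an eigenvalue of a symmetric matrix over $\R((\Gamma))$. Let $\chi$ be a complex character of the torsion group $\Q\Gamma/2\Gamma$. Multiplying the coefficient of each $\eps^\gamma$ by $\chi(\gamma)$ is an automorphism of $\C((\Q\Gamma))$. It preserves $\R((\Gamma))$, since $\chi=\pm1$ on $\Gamma$. So the image of $\lambda$ is again an eigenvalue of a symmetric matrix over $\R((\Gamma))$ and has real coefficients. Thus $c_\gamma\ne0$ implies $\chi(2\gamma)=1$ for all $\chi$, which means $\gamma\in\Gamma$.

The Euclidean norm of a vector $w$ is an eigenvalue of $\left[\begin{smallmatrix}0&w^T\\w&0\end{smallmatrix}\right]$, which settles (E). The last claim follows from the binomial series.
\end{proof}

Let $H(\xi)$ be a Hamiltonian matrix whose entries are real polynomials in $\xi\in\R^N$, and fix $\rho_0\ge0$. We say that a scheme \emph{succeeds} at $\xi$ if, on input $\xi$, it returns a basis of a Lagrangian subspace of residual rank at most $\rho_0$ for $H(\xi)$.

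\begin{lemma}\label{lem:transfer}
Let $\Omega\subset\R^N$ be open and semialgebraic, and let $\xi\in\R((\Gamma))^N$ satisfy the conditions defining $\Omega$ over $\R((\Q\Gamma))$. Suppose that
\begin{itemize}
\item[(a)] a scheme with at most $q$ radicals succeeds almost everywhere in $\Omega$, or
\item[(b)] $q=0$ and a scheme without radicals succeeds on a set of positive measure.
\end{itemize}
Then there is a group $\Gamma\subset\Gamma'\subset\Q\Gamma$ such that $H(\xi)$ has a Lagrangian subspace of residual rank at most $\rho_0$ over $\R((\Gamma'))$ and the $\mathbb F_2$-vector space
\[
\Lambda:=(\Gamma\cap2\Gamma')/2\Gamma
\]
has dimension at most $q$.
\end{lemma}

\begin{proof}
We first make the input generic. Order $\widetilde\Gamma=\Z^N\times\Gamma$ lexicographically and put $\tilde\xi_i=\xi_i+\eps^{e_i}$, where $e_1,\ldots,e_N$ is the standard basis of $\Z^N$. The $\tilde\xi_i$ are algebraically independent over $\R$. The perturbations are smaller than every positive element of $\R((\Q\Gamma))$, so $\tilde\xi$ still satisfies the conditions defining the open set $\Omega$.

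In case (a), the set of failures in $\Omega$ is semialgebraic and has measure zero. It therefore lies in the zero set of a nonzero real polynomial, and the scheme succeeds at $\tilde\xi$. By Lemma \ref{lem:rellich}, the computed basis $X$ has entries in a field $\R((\widetilde\Gamma'))$, where $\widetilde\Gamma'/\widetilde\Gamma$ is finite and generated by at most $q$ elements.

In case (b), the set of successes has an interior point $\xi^0$. So the scheme succeeds at $\hat\xi=(\xi^0_i+\eps^{e_i})_i$. Its output lies in a field obtained from $\R(\hat\xi)$ by repeatedly adjoining an eigenvalue of a symmetric matrix over the current field. The embedding $\R(\hat\xi)\to\R((\widetilde\Gamma))$ given by $\hat\xi\mapsto\tilde\xi$ extends at every stage, because by Lemma \ref{lem:rellich} the image of each such matrix has all its eigenvalues in $\R((\widetilde\Gamma))$. Embeddings preserve isotropy and ranks. So we again obtain a suitable basis $X$ for $H(\tilde\xi)$, now with $\widetilde\Gamma'=\widetilde\Gamma$.

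It remains to remove the perturbation. Multiply $X$ by the inverse of an $n\times n$ submatrix whose determinant has least valuation. Then $X$ contains $I_n$, and by Cramer's rule its entries have only nonnegative exponents. Consider the ring of series all of whose exponents have a nonnegative component in $\Q^N$. Discarding the terms in which this component is positive is a ring homomorphism. It maps $\tilde\xi$ to $\xi$, and it maps $X$ to a matrix of rank $n$ over $\R((\Gamma'))$, where $\Gamma'=\widetilde\Gamma'\cap\Q\Gamma$. It preserves $X^TJX=0$ and the vanishing of minors of $X^TJHX$.

Finally, $\Gamma'/\Gamma$ embeds in $\widetilde\Gamma'/\widetilde\Gamma$, and $\Lambda$ is isomorphic to the $2$-torsion subgroup of $\Gamma'/\Gamma$. Hence $\dim\Lambda\le q$.
\end{proof}

\subsection{Matrices that require $n-1$ radicals}

The following bound is related to \cite[Prop.\,4.4]{BBL}, where the degree of a splitting field of a generic quaternion algebra is estimated. A degree bound would not suffice here, since steps of type (E) and (S) produce extensions of arbitrarily large degree.

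\begin{theorem}\label{thm:lower}
A scheme that computes \eqref{equ:hess} for almost all Hamiltonian matrices $H\in\R^{2n\times2n}$ without eigenvalues on the imaginary axis has at least $n-1$ radicals on some path. For $n\ge2$, a scheme without radicals computes \eqref{equ:hess} only on a set of Hamiltonian matrices of measure zero.
\end{theorem}

\begin{proof}
Let $\Gamma=\Z^{2n}$ be ordered lexicographically, with basis $\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_n$. Put $\mu_i=\eps^{\alpha_i}$, $b_i=\eps^{\beta_i}$ and
\[
H=\begin{bmatrix}0&\diag(\mu_i/b_i)\\ \diag(b_i)&0\end{bmatrix}.
\]
The eigenvalues $\pm\sqrt{\mu_i}$ are nonzero and lie in $\R((\Q\Gamma))$. Apply Lemma \ref{lem:transfer} with $\rho_0=1$, and let $K=\R((\Gamma'))$. Both claims follow once we show $\dim\Lambda\ge n-1$.

Let $I=\{i:\alpha_i\notin2\Gamma'\}$. The classes of the $\alpha_i$ with $i\notin I$ are $n-|I|$ independent elements of $\Lambda$, so we may assume $|I|\ge2$. For $i\notin I$, the $i$-th $2\times2$ block of $H$ has an eigenvector over $K$. Deflating these eigenvectors leaves the blocks with $i\in I$. By Proposition \ref{prop:basic}(b),(c), there are $x_i,y_i\in K$ for $i\in I$, not all zero, such that
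\[
\sum_{i\in I}\mu_i^kw_i=0\quad(k=0,\ldots,|I|-2),\qquad w_i:=b_ix_i^2-(\mu_i/b_i)y_i^2 .
\]
This Vandermonde system gives $w_i=c/\prod_{j\in I\setminus\{i\}}(\mu_i-\mu_j)$ for some $c\in K$.

Since $\alpha_i\notin2\Gamma'$, the leading terms of the two summands of $w_i$ cannot cancel. So some $w_i$ is nonzero. Then $c\ne0$, all $w_i$ are nonzero, and
\[
\val w_i\in\beta_i+\Z\alpha_i+2\Gamma' .
\]
On the other hand, $\val(\mu_i-\mu_j)=\min(\alpha_i,\alpha_j)$. Hence for all $i,j\in I$ the difference $\beta_i-\beta_j$ is congruent modulo $2\Gamma'$ to an integer combination of $\alpha_1,\ldots,\alpha_n$. Fixing $j$, we get $|I|-1$ elements of $\Lambda$ whose $\beta$-components are independent. Altogether $\dim\Lambda\ge(n-|I|)+(|I|-1)=n-1$.
\end{proof}

\section{Applications}\label{sec:applications}

In linear-quadratic control the data are $A\in\R^{n\times n}$, $B\in\R^{n\times m_1}$ and $C\in\R^{m_2\times n}$, and
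\begin{equation}\label{equ:lq}
H=\begin{bmatrix}A&BB^T\\C^TC&-A^T\end{bmatrix}.
\end{equation}
The two coordinate Lagrangian subspaces have residual ranks at most $m_2$ and $m_1$. Byers' reduction is the case $\min(m_1,m_2)=1$.

Theorem \ref{thm:lower} does not cover schemes that receive the factors $B$ and $C$, and Theorem \ref{thm:half} below shows that the factors do help. Nevertheless, when $n$ is large compared with $\min(m_1,m_2)$, the residual rank cannot be lowered at all without many radicals.

\begin{theorem}\label{thm:lq}
Let $q\ge0$, $1\le r\le\min(m_1,m_2)$ and $n\ge2r(q+2)-2$. No scheme with at most $q$ radicals finds, for almost all $(A,B,C)$, a Lagrangian subspace with $\rho(\cL)<r$ for the matrix \eqref{equ:lq}. If $n\ge4r-2$, a scheme without radicals finds one only on a set of measure zero.
\end{theorem}

\begin{proof}
\emph{The example.} Let $S=\{1,\ldots,r\}\times\{1,\ldots,q+2\}$ with the pair $(r,1)$ removed. Let $\Gamma$ be the lexicographically ordered free abelian group with positive basis elements $\alpha_1,\ldots,\alpha_{q+2}$ and $\beta_{ij}$, $(i,j)\in S$. We also set $\beta_{r1}=0$. For $(i,j)\in S$ put $\sigma_{ij}=\eps^{\alpha_j}(1+\eps^{\beta_{ij}})$. Define even polynomials $f_i,g_i$ over $\R((\Gamma))$ by
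\[
f_i(\lambda)+\imath g_i(\lambda)=\prod_{j:\,(i,j)\in S}(\lambda^2+\imath\sigma_{ij}),\qquad i=1,\ldots,r .
\]
Then $f_i$ is monic of positive even degree $n_i$, and $g_i\ne0$ has smaller degree. Write $g_i/f_i=c_i(\lambda I-A_i)^{-1}b_i$ with the companion matrix $A_i$ of $f_i$, a column $b_i$ and a row $c_i\ne0$. Let $H_i$ be the matrix \eqref{equ:lq} of this triple. Taking a Schur complement gives
\[
P_i(\lambda):=\det(\lambda I-H_i)=f_i(\lambda)^2+g_i(\lambda)^2=\prod_{j:\,(i,j)\in S}(\lambda^4+\sigma_{ij}^2).
\]
The direct sum of the $r$ triples has $2r(q+2)-2$ states. We pad it with zeros to get $(A,B,C)$ of the required size.

If one of the claims were false, Lemma \ref{lem:transfer} with $\Omega=\R^N$ would give a group $\Gamma'$ with $\dim\Lambda\le q$ and a Lagrangian subspace $\cL$ over $\R((\Gamma'))$ with $\rho(\cL)<r$. For the second claim we take $q=0$.

\emph{Two evaluation points.} Bring a basis of $\Lambda\subset\Gamma/2\Gamma$ to echelon form. There are at most $q$ pivot coordinates, and every nonzero element of $\Lambda$ has a nonzero pivot coordinate. Among the $q+2$ indices we can therefore choose $j\ne l$ such that no basis element $\alpha_j,\alpha_l,\beta_{ij},\beta_{il}$ is a pivot. These basis elements are then linearly independent in $\Gamma'/2\Gamma'$.

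Let $\Gamma''=\Gamma'+\Z\alpha_j/2+\Z\alpha_l/2$. There is a character $\chi$ of $\Gamma''/\Gamma'$ with $\chi(\alpha_j/2)=\chi(\alpha_l/2)=-1$. It defines a $\C$-linear involution $x\mapsto x^*$ of the field $\mathbb K=\C((\Gamma''))$ by $(\eps^\gamma)^*=\chi(\gamma)\eps^\gamma$. This involution fixes $\R((\Gamma'))$. With $\zeta^4=-1$, the elements $\lambda_j=\zeta\eps^{\alpha_j/2}$ and $\lambda_l=\zeta\eps^{\alpha_l/2}$ change sign under it. Hence
\[
\Psi=J(H-\lambda_jI)\ \oplus\ \big(-J(H-\lambda_lI)\big)
\]
is a Hermitian form on $\mathbb K^{4n}$ with respect to $*$.

\emph{A large isotropic subspace.} Extend $\cL$ to $\mathbb K$, and let $\cN$ be the radical of $[x,Hy]$ on $\cL$. Because $\cL$ is isotropic, $\Psi$ equals $JH\oplus(-JH)$ on $\cL\times\cL$. So $\Psi$ vanishes on
\[
\{(x,y)\in\cL\times\cL:\ x-y\in\cN\},
\]
a subspace of dimension $2n-\rho(\cL)>2n-r$.

\emph{The Witt index of $\Psi$.} We use the Witt decomposition of Hermitian forms \cite{Scharlau}. We have $\lambda_j^4=-\eps^{2\alpha_j}$. Thus $\lambda_j^4+\sigma_{ij}^2$ has valuation $2\alpha_j+\beta_{ij}$, while $\lambda_j^4+\sigma_{ik}^2$ has valuation $2\min(\alpha_j,\alpha_k)$ for $k\ne j$. The same holds for $l$. So $\Psi$ is nondegenerate and
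\begin{equation}\label{equ:classes}
\val P_i(\lambda_j)\equiv\beta_{ij},\qquad\val P_i(\lambda_l)\equiv\beta_{il}\pmod{2\Gamma}.
\end{equation}
Let $\lambda\in\{\lambda_j,\lambda_l\}$. The upper left block of $J(H_i-\lambda I)$ is $c_i^Tc_i$. This form therefore vanishes on $\ker c_i\times\{0\}$, which has dimension $n_i-1$, and takes the value $1$ on a vector orthogonal to that subspace. Its determinant is $P_i(\lambda)$. So it is the sum of $n_i-1$ hyperbolic planes and $\diag(1,-P_i(\lambda))$. The padded states contribute a form $-\lambda J$, which is hyperbolic. It follows that $\Psi$ is the sum of $2n-r$ hyperbolic planes and
\[
\Psi_0=\diag\big(-P_1(\lambda_j),\ldots,-P_r(\lambda_j),P_1(\lambda_l),\ldots,P_r(\lambda_l)\big).
\]
For $x\ne0$ we have $\val(x^*x)\in2\Gamma''=2\Gamma'+\Z\alpha_j+\Z\alpha_l$. By \eqref{equ:classes} and the choice of $j$ and $l$, the valuations of the $2r$ diagonal entries of $\Psi_0$ are distinct modulo $2\Gamma''$. Hence the leading terms cannot cancel when $\Psi_0$ is evaluated at a nonzero vector, and $\Psi_0$ is anisotropic. By Witt's theorem, $\Psi$ vanishes on no subspace of dimension greater than $2n-r$. This is a contradiction.
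\end{proof}

The case $r=2$ shows that Byers' restriction to one input or one output is essential for reductions by reflections and rotations.

\begin{corollary}\label{cor:byers}
Let $m_1,m_2\ge2$ and $n\ge6$. A scheme without radicals reduces \eqref{equ:lq} to Hamiltonian Hessenberg form only for a set of triples $(A,B,C)$ of measure zero. A scheme that does so for almost all triples has more than $(n-6)/4$ radicals on some path.
\end{corollary}

When there are many inputs and outputs, elementary steps do lower the residual rank.

\begin{theorem}\label{thm:half}
There is a scheme with only elementary steps that finds a Lagrangian subspace with $\rho(\cL)\le\lfloor n/2\rfloor$ for the matrix \eqref{equ:lq} whenever $(A,B)$ is stabilizable. In particular, for $n\le3$ these matrices are reduced to Hamiltonian Hessenberg form by elementary steps.
\end{theorem}

\begin{proof}
We first find a subspace of dimension $n$ on which $[\cdot,H\,\cdot]$ vanishes. After a QR decomposition we may assume that $B$ has full column rank $m_1$, without changing $BB^T$. Stabilizability implies that $\mathcal Z=\{(x,u):Ax+Bu=0\}$ has dimension $m_1$. Another QR decomposition gives a linear map $R:\mathcal Z\to\R^{m_1}$ with $\|R(x,u)\|_2^2=\|Cx\|_2^2+\|u\|_2^2$. The triples $(x,u,y)$ with
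\[
(x,u)\in\mathcal Z,\qquad R(x,u)=u-B^Ty
\]
form a space of dimension at least $n$, and $u$ is determined by $x$. For $w=(x,y)$ we get
\[
[w,Hw]=\|Cx\|_2^2-2y^TAx-\|B^Ty\|_2^2=\|Cx\|_2^2+\|u\|_2^2-\|u-B^Ty\|_2^2=0 .
\]
Let $\mathcal V$ be an $n$-dimensional space of such vectors $w$.

Next, two skew-symmetric forms on a space of dimension $2k+1$ have a common isotropic subspace of dimension $k+1$, which can be found by linear algebra. For $k=0$ this is clear. For $k>0$, take $w\ne0$ in the radical of the first form, and a hyperplane containing $w$ that is orthogonal to $w$ for the second form. Both forms descend to the quotient of this hyperplane by $w$, which has dimension $2k-1$, and induction applies.

We use this for $[\cdot,\cdot]$ and $[\cdot,H^2\,\cdot]$ on $\mathcal V$, or on a hyperplane of $\mathcal V$ if $n$ is even. The result is a subspace $\cN$ of dimension $\lceil n/2\rceil$ such that $\cN+H\cN$ is isotropic. Extend $\cN+H\cN$ to a Lagrangian subspace $\cL$. Then $H\cN\subset\cL$, so $\rho(\cL)\le n-\dim\cN=\lfloor n/2\rfloor$.
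\end{proof}

\section{Conclusions}

For a Hamiltonian matrix without eigenvalues on the imaginary axis, the Hamiltonian Hessenberg form can be computed exactly with nearly cubic work, $O(n)$ radicals and one symmetric tridiagonal eigenvalue problem. In the model of Definition \ref{def:scheme}, a linear number of radicals is also necessary, and for $n\ge5$ the Hamiltonian Schur form is out of reach. Reflections and rotations, which suffice for skew-Hamiltonian matrices, do not suffice here, not even for control problems with two inputs, two outputs and six states.

Three questions remain open. First, our construction uses doubly exponentially small tolerances, and we do not know a numerically stable version of it. Second, Corollary \ref{cor:byers} and Theorem \ref{thm:half} leave open whether radicals are needed for \eqref{equ:lq} when $n=4$ or $n=5$. Third, we have not decided whether the step of type (S) can be replaced by further radicals for every $n$. Equation \eqref{equ:norm} asks for the splitting of a quaternion algebra over an extension of degree $d$. Whether square roots over the base field always achieve such a splitting is a question of Becher, Bing\"ol and Leep \cite[Question 3.1]{BBL}, who answered it positively for $d\le8$.

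\end{document}
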